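# Linearization is optimal, under noisy parity assumptions, for conjunctions of modulo functions and for random polynomial systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a fixed prime $p$ and fixed $k$, linearization learns conjunctions of $k$ modulo $p$ functions on $n$ variables with $O(n^d)$ equivalence queries and noise rate $\Omega(n^{-d})$, where $d=\min\{k,p-1\}$. We prove that no polynomial time algorithm improves either exponent, assuming that $3n$ random linear equations modulo $p$ with about $n^\varepsilon$ errors, all equal to 1, are pseudorandom. Assuming also that noisy linear equations over large fields of characteristic $p$ are pseudorandom, we prove that the values of $n^{d-\varepsilon}$ random polynomials of any fixed degree $d$ at a hidden point are pseudorandom. For $p=2$ both assumptions are established forms of learning parity with noise. The proof includes an average-case reduction to MinRank for rectangular matrices.

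*Keywords:* Learning with queries; Modulo functions; Linearization; Learning parity with noise; Polynomial systems

## 1. Introduction

Fix a prime $p$. For $w\in Z_p^n$, the *modulo $p$ function* $M_w:Z_p^n\to\{0,1\}$ equals 1 exactly when $w\cdot x\ne0$. Let $C^n_{p,k}$ be the class of conjunctions of at most $k$ such functions, where $k$ is a constant.

Bertoni, Cesa-Bianchi and Fiorino [8], and also Chen [10], showed that arbitrary conjunctions are learnable in polynomial time with $O(n^{p-1})$ equivalence queries. Their method is *linearization*: write $w\cdot x\neq0$ as $(w\cdot x)^{p-1}=1$, treat each monomial as a new variable, and learn a linear system as in [11]. For $k<p-1$ one can linearize $\prod_i(w_i\cdot x)=0$ instead. Thus $C^n_{p,k}$ is learnable with $O(n^d)$ queries, $d=\min\{k,p-1\}$, and by [6] with noise rate $\Omega(n^{-d})$. With unlimited time, $O(n)$ queries suffice at any constant noise rate below $1/2$ [18]. We show, under a decoding assumption, that efficient algorithms cannot narrow either gap by a polynomial factor.

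The same question arises wherever linearization is used. It recovers $w$ from $O(n^{p-1})$ random positive examples of $M_w$ [15], and it solves linear equations with errors in $\{0,1\}$ from $O(n^2)$ samples [5]. For the latter problem, the reduction from lattice problems in [20], which needs a growing modulus, covers $n(1+\Omega(1/\log n))$ samples. Assumptions on random local constraints also give lower bounds for learning [13], but random constraints of arity $p-1$ can be refuted once there are about $n^{(p-1)/2}$ of them [2]. Under our assumption we reach the exponents $p-1$ and 2.

Linearization also breaks random systems of $O(n^d)$ equations of degree $d$. The hardness of smaller systems is a basic assumption of multivariate cryptography [7]. Reductions from decoding to quadratic systems [19] and to MinRank [12] are known for worst-case instances. We know of no published reduction that yields uniformly random overdetermined systems. We give one for every fixed degree and up to $n^{d-\varepsilon}$ equations, using only uniformly random linear codes over fields.

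Our learning model is that of [3,8]. In trial $\tau$ the algorithm proposes a hypothesis $H_\tau$ and receives a point $x_\tau$ on which $H_\tau$ differs from the target. It learns with $q$ queries if no target admits $q+1$ such answers. A polynomial time algorithm may use arbitrary circuits as hypotheses, but must produce each in time polynomial in $n$.

For distributions indexed by $n$, we write $X\approx Y$ if every family of polynomial size circuits distinguishes them with negligible advantage, that is, $n^{-\omega(1)}$. We call $X$ *pseudorandom* if $Y$ can be taken uniform. Since we use circuits, any data on which we condition may be built into a reduction. All estimates are for large $n$.

**Assumption I.** For every $0<\varepsilon<1$, the pair $(A,As+z)$ is pseudorandom. Here $A\in Z_p^{3n\times n}$ and $s\in Z_p^n$ are uniform, and each entry of $z$ is independently 1 with probability $n^{-1+\varepsilon}$ and 0 otherwise.

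**Assumption II.** There is $0<\delta<1$ with the following property. Let $h,N,K$ be polynomially bounded in $n$, with $K=n^{\Omega(1)}$, and let $F$ be the field of order $p^h$. Then $(A,As+z)$ is pseudorandom, where $A\in F^{N\times K}$ and $s\in F^K$ are uniform, and each entry of $z$ is independently uniform with probability $K^{-\delta}$ and 0 otherwise.

For $p=2$, Assumption I is learning parity with noise (LPN) at noise rates between those considered in [9] and constant ones. For odd $p$ it is a sparse case of the biased binary errors studied in [21]. We do not know how to derive this case from the version with uniformly random error values. The best attacks known to us take time $\exp(\Omega(n^\varepsilon))$ for small $\varepsilon$. Assumption II is LPN over large fields, as used in [4,16]. It is needed only in Sections 4 and 5.

## 2. Main result

**Theorem 1.** *Let $d=\min\{k,p-1\}$ and $\varepsilon>0$. Under Assumption I, no polynomial time algorithm learns $C^n_{p,k}$ with at most $n^{d-\varepsilon}$ equivalence queries.*

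Let $P_e$ be the space of formal polynomials over $Z_p$ of degree at most $e$ in $n$ variables, and let $I_e(s)=\{f\in P_e:f(s)=0\}$. Elements of $P_1$ are called *forms*. A *random form with value $\nu$ at $s$* is $\nu+f$, where $f$ is uniform in $I_1(s)$ and is drawn independently each time.

We first recall the usual dual version of the assumption.

**Fact 2.** *Let $0<\varepsilon<1$, let $H\in Z_p^{v\times2v}$ be uniform, and let $\lambda\in\{0,1\}^{2v}$ have independent entries of mean $v^{-1+\varepsilon}$. Under Assumption I, $(H,H\lambda)$ is pseudorandom. The same holds for polynomially many independent $\lambda$ with one $H$.*

**Proof.** Keep $2v$ equations $(A,y)$ of an instance in dimension $v$. Up to negligible probability, $A$ has rank $v$. Choose $H$ uniformly among the matrices of rank $v$ with $HA=0$. Then $H$ is within negligible distance of uniform. Moreover, $Hy=Hz$ if $y=As+z$, while $Hy$ is uniform if $y$ is. The last claim follows by a hybrid argument. □

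The next lemma takes sparse combinations of equations, an idea from the cryptosystem of Alekhnovich [1] and the sample amplification of Döttling [14]. What we exploit is that errors equal to 1 accumulate one unit at a time, so an error of size $j$ requires $j$ rare coincidences.

**Lemma 3.** *Suppose Assumption I holds. Let $0<\varepsilon<1$ and let $L$ be polynomially bounded. There are nonnegative integer random variables $\nu_1,\dots,\nu_L$, independent conditionally on a random variable $t$, such that*

$$\Pr[\nu_i\ge j\mid t]\le n^{-j(1-\varepsilon)}\qquad\text{for all } j\ge1, \tag{1}$$

*and the following holds. For an independent uniform $s\in Z_p^n$, a list of random forms with values $\nu_1,\dots,\nu_L$ modulo $p$ at $s$ is pseudorandom.*

We call such a list *$\varepsilon$-noisy* with secret $s$.

**Proof.** Take an instance $(A,y)$ of Assumption I with parameter $\varepsilon/3$, and put $f_j(x)=y_j-A_j\cdot x$, where $A_j$ is row $j$ of $A$. Let $v=n+1$ and $\eta=v^{-1+\varepsilon/3}$. Output

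$$g_i=\sum_{j=1}^{3n}\lambda_{ij}f_j,\qquad i=1,\dots,L,$$

where the $\lambda_{ij}\in\{0,1\}$ are independent with mean $\eta$.

If $y$ is uniform, then $f_1,\dots,f_{2v}$ are uniform in $P_1\cong Z_p^v$. By Fact 2 their contribution to the output is pseudorandom, and hence so is the output. By Assumption I, the output is therefore also pseudorandom when $y=As+z$.

In that case $f_j$ is a random form with value $z_j$ at $s$. Let $t$ be the weight of $z$. We condition on $t\le6n^{\varepsilon/3}$, which fails with negligible probability. Fix $s$ and $z$, and choose $2v$ indices with $z_j=0$. The corresponding forms are independent and uniform in $I_1(s)\cong Z_p^n$. By Fact 2 with one row deleted, their contributions to $g_1,\dots,g_L$ can be replaced by independent uniform elements of $I_1(s)$.

After this replacement, $g_i$ is a random form with value $\nu_i=\sum_{j:z_j=1}\lambda_{ij}$ at $s$. Given $t$, these integers are independent binomials, and $\Pr[\nu_i\ge j\mid t]\le(t\eta)^j\le n^{-j(1-\varepsilon)}$. □

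We now use encryptions of random bits as labelled examples, in the manner of [17].

**Proof of Theorem 1.** We may assume $\varepsilon<1$. Run the algorithm in dimension $d(n+1)$, and let $q$ be its query bound there. We make it run in polynomial time on every sequence of answers by substituting a constant hypothesis whenever it fails to produce one in time. Put $u=\lceil\log^2n\rceil$ and $L=u(q+1)$.

For $j=1,\dots,d$, take independent $\varepsilon/(2d)$-noisy lists $f_{j1},\dots,f_{jL}$, with secrets $s_j$ and integers $\nu_{ji}$. Choose independent uniform bits $y_1,\dots,y_L$. Let $\xi_i$ be the concatenation of the coefficient vectors of

$$f_{1i}+y_i,\ \dots,\ f_{di}+y_i .$$

Let $w_j$ contain $(s_j,1)$ in block $j$ and zeros elsewhere, so that $w_j\cdot\xi_i\equiv\nu_{ji}+y_i \bmod p$. The target is $T=M_{w_1}\wedge\dots\wedge M_{w_d}$.

If $y_i=0$ and $T(\xi_i)=1$, then $\nu_{ji}\ge1$ for all $j$. If $y_i=1$ and $T(\xi_i)=0$, then $\nu_{ji}\ge p-1\ge d$ for some $j$. Hence (1) gives

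$$\Pr[T(\xi_i)\ne y_i]\le\zeta:=d\,n^{-d+\varepsilon/2}. \tag{2}$$

Scan the examples in order, and return $\xi_i$ to the algorithm whenever its current hypothesis disagrees with $y_i$ on $\xi_i$. Let $E$ be the event that each of the $q+1$ consecutive groups of $u$ examples produces an answer. If the forms were uniform, each $y_i$ would be independent of $\xi_i$ and of the past, and $E$ would fail with probability at most $(q+1)2^{-u}$. Since $E$ can be tested in polynomial time, Lemma 3 gives

$$\Pr[E]=1-o(1). \tag{3}$$

So far we have used only that $q$ is polynomially bounded. If $q=O(n^{d-\varepsilon})$, then $L\zeta=o(1)$. With positive probability, therefore, $E$ holds and all labels agree with $T$. The algorithm then receives $q+1$ correct counterexamples, a contradiction. □

The lemma also applies to the problems of [15] and [5].

**Corollary 4.** *Let $p$ be odd and $0<\varepsilon<1$. Under Assumption I, polynomial size circuits have advantage $o(1)$ in distinguishing either of the following from uniform:*

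(a) *at most $n^{p-1-\varepsilon}$ uniform positive examples of $M_w$, for a uniform $w\ne0$;*

(b) *at most $n^{2-\varepsilon}$ pairs $(a_i,a_i\cdot s+z_i)$, with $a_i,s$ uniform in $Z_p^n$ and $z_i$ uniform in $\{0,1\}$.*

**Proof.** Take an $\varepsilon/p$-noisy list $(f_i)$ of the required length. For (a), all $\nu_i$ are at most $p-2$ with probability $1-o(1)$. Replace $f_i$ by $c_i(f_i+1)$ with $c_i$ uniform and nonzero. The coefficient vectors are then uniform positive examples of $M_{(s,1)}$ in dimension $n+1$, and a random change of basis makes the weight vector uniform. For (b), all $\nu_i$ are at most 1 with probability $1-o(1)$. Replace each $f_i$ by $1-f_i$ with probability $1/2$. Both transformations preserve the uniform distribution. □

## 3. Learning with noise

Call the answer $x_\tau$ *wrong* if $H_\tau(x_\tau)=T(x_\tau)$. A sequence of answers has *noise rate $r$* if, for every $\tau$, at most $r\tau$ of its first $\tau$ answers are wrong. An algorithm learns with $q$ queries and noise rate $r$ if no target admits such a sequence of length $q+1$. Constraining every prefix only weakens the adversary, so the next result also holds when just the total is constrained.

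**Theorem 5.** *Let $d=\min\{k,p-1\}$ and $\varepsilon>0$. Under Assumption I, no polynomial time algorithm learns $C^n_{p,k}$ with polynomially many equivalence queries and noise rate $n^{-d+\varepsilon}$.*

**Proof.** Assume $\varepsilon<1$ and repeat the experiment in the proof of Theorem 1. The tolerated rate is $r=\Omega(n^{-d+\varepsilon})$. An answer is wrong only if its example is mislabelled.

Let $D\le2L$ be a power of two. By (2) and Markov's inequality, more than $rD/(2u)$ of the first $\min\{D,L\}$ examples are mislabelled with probability at most $2u\zeta/r$. These probabilities sum to $o(1)$ over the $O(\log n)$ choices of $D$. By (3), there is an outcome in which none of these events occurs and $E$ holds.

In this outcome, for $\tau\le q+1$, the first $\tau$ answers are among the first $u\tau$ examples. Taking $u\tau\le D<2u\tau$ shows that at most $r\tau$ of them are wrong. Thus the algorithm receives $q+1$ answers with noise rate $r$, a contradiction. □

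In particular, under Assumption I the exponent of the noise rate in [8, Corollary 5] is optimal for polynomial time algorithms.

## 4. Noise of low rank

To reach random polynomial systems we first convert sparse noise into noise of low rank. In this section and the next, $\delta$ is the constant of Assumption II and $C=4+3/\delta$.

**Theorem 6.** *Suppose Assumptions I and II hold. Let $0<\gamma<1/C$, let $N\ge n$ be polynomially bounded, let $n^{1-\gamma}\le\ell\le n$, and put $m=\lceil Nn^{1-C\gamma}\rceil$. There is a random integer $\rho$ with $0\le\rho\le Nn^{-\gamma}$ such that*

$$\Big(G_1,\dots,G_\ell,\ \sum_{g=1}^{\ell}s_gG_g+UV\Big) \tag{4}$$

*is pseudorandom. Here $G_g\in Z_p^{N\times m}$, $s\in Z_p^\ell$, $U\in Z_p^{N\times\rho}$ and $V\in Z_p^{\rho\times m}$ are independent and uniform given $\rho$.*

Put $K=\lceil n^{3\gamma/\delta}\rceil$. A *noise matrix* is an $N\times m$ matrix whose rows are independently uniform with probability $K^{-\delta}$ and zero otherwise. The proof rests on a hard code spanned by few matrices of rank one. We obtain it from the classical method of multiplication by evaluation and interpolation.

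**Lemma 7.** *Under Assumption II there is a random list $Y=(Y_1,\dots,Y_R)$ of $N\times m$ matrices of rank at most one, with $R=O(Km\log^2n)$, such that*

$$\Big(Y,\ \sum_i\alpha_iY_i+Z\Big)\approx(Y,\ G).$$

*Here $\alpha\in Z_p^R$ and $G\in Z_p^{N\times m}$ are uniform, $Z$ is a noise matrix, and $Y,\alpha,G,Z$ are independent.*

**Proof.** Represent the field $F$ of order $p^m$ by polynomials of degree less than $m$ over $Z_p$. This identifies $F^N$ with $Z_p^{N\times m}$. Let $u=\lceil\log_p2m\rceil$, and choose $2m$ points in the field of order $p^u$. The product of two such polynomials is a $Z_p$-linear function of its values at these points. Each of these values is a $Z_p$-linear function of the $u^2$ products of coordinates of the values of the factors. Consequently there are $Z_p$-linear maps $\varphi_i,\psi_i:F\to Z_p$ and elements $c_i\in F$ with

$$ab=\sum_{i=1}^{2mu^2}\varphi_i(a)\psi_i(b)\,c_i\qquad\text{for all }a,b\in F.$$

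For uniform $A\in F^{N\times K}$, let $Y_{gi}$ be the matrix whose row $j$ is $\varphi_i(A_{jg})c_i$. These $R=2Kmu^2$ matrices have rank at most one, and $As=\sum_{g,i}\psi_i(s_g)Y_{gi}$ for all $s\in F^K$.

Given an instance $(A,y)$ of Assumption II, add a uniform linear combination of the $Y_{gi}$ to $y$. This yields the left distribution if $y=As+z$, and the right one if $y$ is uniform. □

**Proof of Theorem 6.** Given forms $a_1,\dots,a_R,b_1,\dots,b_{3\ell}$ in $\ell$ variables, draw $Y$ and independent noise matrices $Z_j$. Define the matrix of forms

$$\Phi(x)=\sum_{i=1}^Ra_i(x)Y_i+\sum_{j=1}^{3\ell}b_j(x)Z_j .$$

We ignore events of negligible probability.

Suppose first that the given forms are uniform. Some subfamily $(b_j)_{j\in J}$ is a basis of all forms in $\ell$ variables, and $a_i=\sum_{j\in J}\alpha_{ij}b_j$ with independent uniform $\alpha_{ij}$. Thus

$$\Phi=\sum_{j\in J}b_j\Big(\sum_i\alpha_{ij}Y_i+Z_j\Big)+\Phi', \tag{5}$$

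where $\Phi'=\sum_{j\notin J}b_jZ_j$. Given $Y$ and the $b_j$, the matrices in parentheses are independent of each other and of $\Phi'$. By Lemma 7 they can be replaced, one at a time, by uniform matrices. Hence $\Phi$ is pseudorandom. By Lemma 3 in dimension $\ell$, it remains pseudorandom when the given forms are a $\gamma$-noisy list with secret $s$.

We now identify its distribution in that case. Given $t$, the forms are nonzero at $s$ independently, each with probability at most $n^\gamma/\ell$. Our choice of $C$ gives $Rn^\gamma/\ell=O(Nn^{-2\gamma}\log^2n)$. By Chernoff bounds:

- $O(Nn^{-2\gamma}\log^2n)$ of the $a_i(s)$ are nonzero;
- at most $6n^\gamma$ of the $b_j(s)$ are nonzero;
- each $Z_j$ has at most $2Nn^{-3\gamma}$ nonzero rows.

Therefore $\rho=\operatorname{rank}\Phi(s)$ is at most $Nn^{-\gamma}$. Also, $\Phi(s)$ is independent of $s$.

At least $2\ell$ of the $b_j$ vanish at $s$, so some subfamily $(b_j)_{j\in J}$ is a basis of the forms vanishing at $s$. Write $a_i=a_i(s)+\sum_{j\in J}\alpha_{ij}b_j$, again with independent uniform $\alpha_{ij}$. Then (5) holds with

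$$\Phi'=\sum_ia_i(s)Y_i+\sum_{j\notin J}b_jZ_j .$$

Condition on $s$, the values $a_i(s)$ and the $b_j$, and replace the matrices in parentheses by uniform ones as before. This leaves $\Phi(s)=\Phi'(s)$ unchanged. The result is $\Phi(s)+\sum_g(x_g-s_g)G_g$, where the $G_g$ are uniform and independent of $s$ and $\Phi(s)$.

Finally, multiply on both sides by uniform invertible matrices. This preserves pseudorandomness and makes $\Phi(s)$ uniform among the matrices of rank $\rho$. Since $\rho=o(N)$ and $m\ge N$, such a matrix is within negligible distance of $UV$. The coefficients of the resulting matrix of forms are distributed as (4), with $-s$ in place of $s$. □

This gives average-case hardness of MinRank with a prescribed rank.

**Corollary 8.** *With the assumptions and parameters of Theorem 6, let $r=\lfloor Nn^{-\gamma}\rfloor$ and $G_0=\sum_gs_gG_g+\Delta$, where $\Delta$ is uniform of rank $r$. Given $G_0,\dots,G_\ell$, polynomial size circuits find $s'$ with $\operatorname{rank}(G_0-\sum_gs'_gG_g)\le r$ only with negligible probability.*

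**Proof.** To the last matrix of (4) add a product $U'V'$ of uniform matrices whose inner dimension is uniform in $\{0,\dots,r\}$. With probability $1/(r+1)$ the two inner dimensions sum to $r$, and we obtain the stated distribution up to negligible distance. For a uniform tuple, a solution exists with probability at most $p^{\ell+r(N+m)-Nm}$, which is negligible. Solutions can be verified, so a solver would contradict Theorem 6. □

## 5. Random polynomial systems

**Theorem 9.** *Suppose Assumptions I and II hold, and fix $d\ge2$ and $\varepsilon>0$. Let $m\le n^{d-\varepsilon}$, and let $Q_1,\dots,Q_m\in P_d$ and $s\in Z_p^n$ be independent and uniform. Then $(Q_1,\dots,Q_m,Q_1(s),\dots,Q_m(s))$ is pseudorandom.*

The exponent cannot be increased: when $m>\dim P_d=\Theta(n^d)$, the polynomials satisfy a linear relation, and so do their values.

We may assume $\varepsilon<1$. For $1\le e\le d$ put

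$$N_e=\binom{n+e}{e}-1,\qquad\gamma_e=C^{e-d}\varepsilon/2,\qquad m_e=\lceil N_en^{-\gamma_e}\rceil,$$

and let $\ell=m_1$. Note that $N_e=\dim I_e(s)$ and $m_d\ge n^{d-\varepsilon}$. For $e\ge2$ we use Theorem 6 with $N=N_{e-1}$, $\gamma=\gamma_{e-1}$ and this $\ell$. Its random integer, denoted $\rho^{(e)}$, is at most $m_{e-1}$. Since $N_e\le nN_{e-1}$, its matrices have at least $m_e$ columns, and we keep exactly $m_e$.

We build polynomials from a supply of input forms. The first $4pn$ forms $b_1,\dots,b_{4pn}$ are shared by the whole construction, and every other form is used in only one block. A *block of level 1* is a list of $\ell$ new input forms. A *block of level $e\ge2$* uses:

- new input forms $X_1,\dots,X_\ell$;
- for each $j\le4pn$, a new block $W_j=(W_{j1},\dots,W_{jm_{e-1}})$ of level $e-1$;
- independent copies $\rho_j$ of $\rho^{(e)}$;
- independent uniform $G_{gi}\in P_{e-1}$, $V_j\in Z_p^{\rho_j\times m_e}$ and $c_{ji}\in Z_p$.

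It is the list $Q=(Q_1,\dots,Q_{m_e})$ of elements of $P_e$ given by

$$Q_i=\sum_{g=1}^{\ell}G_{gi}X_g+\sum_{j=1}^{4pn}b_j\Big(\sum_{a=1}^{\rho_j}W_{ja}V_j(a,i)+c_{ji}(1-b_j)\Big). \tag{6}$$

Since $d$ is constant, the construction has polynomial size. We show that a block looks random apart from its value at $s$.

**Lemma 10.** *Suppose Assumptions I and II hold. Fix $s$, and fix the $b_j$ so that those vanishing at $s$ span $I_1(s)$. Let the other inputs be random forms with arbitrary fixed values at $s$. Then a block $Q$ of level $e$ satisfies*

$$(Q(s),\,Q-Q(s))\approx(Q(s),\,Q^*),$$

*where $Q^*$ is independent and uniform in $I_e(s)^{m_e}$.*

**Proof.** For $e=1$ the two distributions are equal. Let $e\ge2$. The blocks $W_j$ are independent, so by induction we may replace each $W_j-W_j(s)$ by a uniform element of $I_{e-1}(s)^{m_{e-1}}$. We then condition on the vectors $W_j(s)$.

Choose a basis $(b_j)_{j\in J}$ of $I_1(s)$, and write $X_g=X_g(s)+\sum_{j\in J}\sigma_{jg}b_j$. The $\sigma_{jg}$ are independent and uniform. Equation (6) becomes

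$$Q_i=Q_i'+\sum_{j\in J}b_ju_{ji},\qquad u_{ji}=\sum_g\sigma_{jg}G_{gi}+\sum_{a\le\rho_j}W_{ja}V_j(a,i)+c_{ji}(1-b_j).$$

Here $Q_i'$ consists of $\sum_gG_{gi}X_g(s)$ and the terms of (6) with $j\notin J$. We have $Q(s)=Q'(s)$. Given $G=(G_{gi})$, the lists $u_j=(u_{ji})_i$, $j\in J$, are independent of each other and of $Q'$.

We claim that $(G,u_j)$ is pseudorandom for each $j\in J$. The linear map

$$\pi(f)=f-f(s)(1-b_j)$$

projects $P_{e-1}$ onto $I_{e-1}(s)$ and annihilates $1-b_j$. Moreover, $f\mapsto(\pi(f),f(s))$ is a bijection onto $I_{e-1}(s)\times Z_p$. We have

$$\pi(u_{ji})=\sum_g\sigma_{jg}\,\pi(G_{gi})+\sum_{a\le\rho_j}\pi(W_{ja})V_j(a,i). \tag{7}$$

The $\pi(G_{gi})$ and the $\pi(W_{ja})=(W_{ja}-W_{ja}(s))+W_{ja}(s)b_j$ are independent and uniform in $I_{e-1}(s)$. Regard them as columns of length $N_{e-1}$. Then the $\pi(G_{gi})$, together with (7), have distribution (4), which is pseudorandom by Theorem 6. The values $G_{gi}(s)$ are uniform and do not occur in (7). The values $u_{ji}(s)$ are uniform and independent of all the preceding data, because of the $c_{ji}$. This proves the claim.

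We may therefore replace the $u_j$, one at a time, by independent uniform lists. The $b_j$ with $j\in J$ are coordinates centred at $s$, so $(u_{ji})_{j\in J}\mapsto\sum_{j\in J}b_ju_{ji}$ maps $P_{e-1}^{\,n}$ linearly onto $I_e(s)$. Thus $Q-Q(s)$ becomes uniform and independent of $Q(s)$. □

**Proof of Theorem 9.** Build a block $Q$ of level $d$ and output $\Lambda Q$, where $\Lambda$ is a uniform invertible $m_d\times m_d$ matrix.

Suppose first that the input forms are uniform. For any $s$ they are random forms with independent uniform values at $s$. Except with negligible probability, at least $2n$ of the $b_j$ vanish at $s$ and these span $I_1(s)$. Likewise, some $X_g(s)$ in the top block is nonzero, which makes $Q(s)$ uniform by (6). By Lemma 10, the output is pseudorandom. By Lemma 3, it is also pseudorandom when the inputs form a $\beta$-noisy list with secret $s$, where $\beta=\gamma_1/(4d)$.

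We show that in this case $\theta=\Pr[Q(s)=0]$ is $1-o(1)$. Condition on $t$, and let $S=\{j:b_j(s)\ne0\}$. By (1), all $b_j(s)$ lie in $\{0,1\}$, except with probability $O(n^{-1+2\beta})$. By Markov's inequality, $|S|\le n^{2\beta}$, except with probability $O(n^{-\beta})$. Assume both.

Then every $b_j(1-b_j)$ vanishes at $s$. By (6), a block vanishes at $s$ provided its own forms $X_g$ and its subblocks $W_j$ with $j\in S$ do. So $Q(s)=0$ provided a set of at most $d\,n^{2\beta(d-1)}\ell$ input forms, determined by $S$, vanish at $s$. Their values are independent of the $b_j(s)$. By (1), one of them is nonzero with probability at most

$$d\,n^{2\beta(d-1)}\,\ell\,n^{-1+\beta}=O(n^{-\gamma_1/2}).$$

This proves $\theta=1-o(1)$.

The spanning condition of Lemma 10 again fails only with negligible probability, so we may replace $Q$ by $Q(s)+Q^*$. The distribution of $Q(s)$ does not depend on $s$. The list $\Lambda Q^*$ is uniform in $I_d(s)^{m_d}$ and independent of $\Lambda Q(s)$, and $\Lambda Q(s)$ is a uniform nonzero vector whenever $Q(s)\ne0$. Hence the output is indistinguishable from the mixture

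$$\theta\,\mathcal D+(1-\theta)\,\mathcal U,$$

where $\mathcal U$ is uniform on $P_d^{m_d}$, and $\mathcal D$ is uniform on $I_d(s)^{m_d}$ for a uniform $s$.

The output is pseudorandom, and the advantage of any circuit on this mixture is $\theta$ times its advantage on $\mathcal D$. Therefore $\mathcal D$ is pseudorandom. Finally, keep $m$ of its polynomials and map each $f$ to $(f+y,y)$, with a new uniform $y\in Z_p$. This sends $\mathcal D$ to the distribution in the theorem and $\mathcal U$ to the uniform distribution. □

## References

[1] M. Alekhnovich, More on average case vs approximation complexity, in: *Proc. 44th FOCS* (2003).

[2] S.R. Allen, R. O'Donnell and D. Witmer, How to refute a random CSP, in: *Proc. 56th FOCS* (2015).

[3] D. Angluin, Queries and concept learning, *Machine Learning* **2** (1988) 319–342.

[4] B. Applebaum, I. Damgård, Y. Ishai, M. Nielsen and L. Zichron, Secure arithmetic computation with constant computational overhead, in: *Proc. CRYPTO* (2017).

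[5] S. Arora and R. Ge, New algorithms for learning in presence of errors, in: *Proc. 38th ICALP* (2011).

[6] P. Auer and N. Cesa-Bianchi, On-line learning with malicious noise and the Closure Algorithm, in: *Proc. 5th ALT* (1994) 229–247.

[7] C. Berbain, H. Gilbert and J. Patarin, QUAD: A practical stream cipher with provable security, in: *Proc. EUROCRYPT* (2006).

[8] A. Bertoni, N. Cesa-Bianchi and G. Fiorino, Efficient learning with equivalence queries of conjunctions of modulo functions, *Inform. Process. Lett.* **56** (1995) 15–17.

[9] Z. Brakerski, V. Lyubashevsky, V. Vaikuntanathan and D. Wichs, Worst-case hardness for LPN and cryptographic hashing via code smoothing, in: *Proc. EUROCRYPT* (2019).

[10] Z. Chen, Disjunctions of negated counting functions are efficiently learnable with equivalence queries, in: *Proc. COCOON*, Lecture Notes in Computer Science **959** (1995).

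[11] Z. Chen and S. Homer, On learning counting functions with queries, in: *Proc. 7th COLT* (1994) 218–227.

[12] N. Courtois, Efficient zero-knowledge authentication based on a linear algebra problem MinRank, in: *Proc. ASIACRYPT* (2001).

[13] A. Daniely and G. Vardi, From local pseudorandom generators to hardness of learning, in: *Proc. 34th COLT* (2021).

[14] N. Döttling, Low noise LPN: KDM secure public key encryption and sample amplification, in: *Proc. PKC* (2015).

[15] K. Friedl, G. Ivanyos, F. Magniez, M. Santha and P. Sen, Hidden translation and orbit coset in quantum computing, in: *Proc. 35th STOC* (2003).

[16] Y. Ishai, M. Prabhakaran and A. Sahai, Secure arithmetic computation with no honest majority, in: *Proc. TCC* (2009).

[17] M. Kearns and L. Valiant, Cryptographic limitations on learning Boolean formulae and finite automata, *J. ACM* **41** (1994) 67–95.

[18] N. Littlestone and M.K. Warmuth, The weighted majority algorithm, *Inform. and Comput.* **108** (1994) 212–261.

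[19] A. Meneghetti, A. Pellegrini and M. Sala, On the equivalence of two post-quantum cryptographic families, *Ann. Mat. Pura Appl.* **202** (2023) 967–991.

[20] D. Micciancio and C. Peikert, Hardness of SIS and LWE with small parameters, in: *Proc. CRYPTO* (2013).

[21] C. Sun, M. Tibouchi and M. Abe, Revisiting the hardness of binary error LWE, in: *Proc. ACISP* (2020).
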